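# The Bias of Metacell Optimal Transport: A Sharp $h^{8/5}$ Law for Inferred Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metacell optimal transport replaces two cell populations by weighted centroids and reads growth rates from a semi-relaxed entropic transport plan. Its existing theory treats the metacells as the truth. We ask how much the aggregation distorts the growth rates when the populations are continuous. For smooth populations in any dimension, metacells of arbitrary shape with diameter at most $h$ and comparable masses, and entropic parameter $\lambda_0\ge0$, we prove that the $L^1$ bias is at most of order
$$\lambda_0+\min\{h,\ h^4\lambda_0^{-3/2}\}.$$
The same bound holds for smooth summaries of the transitions. We prove a matching lower bound on the growth bias for all small $h$ and $\lambda_0$, using a population that neither moves nor grows. The last term comes from interference between the partitions at the two time points. Entropic regularization therefore improves the worst-case accuracy from $h$ to $h^{8/5}$. This exponent is optimal, and it is attained exactly when $\lambda_0\asymp h^{8/5}$.

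## 1 Introduction

Sequencing destroys a cell, so a developmental time course consists of unpaired snapshots. Unbalanced optimal transport (OT) links consecutive snapshots by explaining their difference partly as motion and partly as growth (Schiebinger et al., 2019). Large data sets are often compressed first into small homogeneous groups called metacells (Baran et al., 2019; Persad et al., 2023). Zhu, Zhang, Zhang and Kong (2025) combine these ideas in TIMO. The method builds metacells separately at each time point and solves a semi-relaxed entropic OT problem between their centroids. For a fixed set of metacells, they prove root-$N$ convergence, asymptotic normality and bootstrap consistency.

The limit in those theorems depends on the metacells. If cell states form a continuum, two analysts with unlimited data and different partitions obtain different growth rates. How far can either be from the answer without aggregation, and how should the entropic parameter be matched to the metacell size? Centroids integrate smooth functions to second order, which suggests an error of order $h^2$ for metacells of diameter $h$. The entropic term is usually introduced for computational reasons, which suggests taking $\lambda_0$ as small as possible.

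We show that both suggestions fail in the worst case over partitions. We determine the order of the worst-case bias, without logarithmic factors.

| Entropic parameter | Worst-case bias |
|---|---|
| $0\le\lambda_0\le h^2$ | $h$ |
| $h^2\le\lambda_0\le h^{8/5}$ | $h^4\lambda_0^{-3/2}$ |
| $h^{8/5}\le\lambda_0\ll1$ | $\lambda_0$ |

The upper bound places no condition on the shapes of the metacells or on the algorithm that produced them.

Section 2 defines the population target, and Section 3 its metacell approximation. Section 4 states the results and compares them with earlier work. Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Continuous cell populations

Let $P_0$ and $P_1$ be the distributions of cell states at two consecutive times. They have positive densities on convex bodies $\Omega_0,\Omega_1\subset\mathbb R^D$. Fix $\lambda_1>0$. Without aggregation or entropic regularization, the post-growth distribution is
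$$Q=\arg\min_{Q'}\ \{W_2^2(Q',P_1)+\lambda_1\mathrm{KL}(Q'\|P_0)\},\tag{1}$$
where the minimum is over probability measures. The relative growth rate is $g=dQ/dP_0$.

After growth, cells follow the Brenier map $\nabla\phi$ from $Q$ to $P_1$. With a suitable additive constant in $\phi$, the optimality condition for (1) is
$$\lambda_1\log g(x)=2\phi(x)-|x|^2\tag{2}$$
(Santambrogio, 2015, Section 8.3). We write $\rho$ for the density of $Q$, and $H=\nabla^2\phi$.

## 3 Method

### 3.1 Metacell

Metacells are finite measurable partitions $\{A_k\}$ of $\Omega_0$ and $\{B_l\}$ of $\Omega_1$ into sets of positive mass. Their masses and centroids are
$$p_k=P_0(A_k),\quad q_l=P_1(B_l),\quad \mu_k=\mathbb E_{P_0}[X\mid X\in A_k],\quad \nu_l=\mathbb E_{P_1}[Y\mid Y\in B_l].$$
Fix $\Theta\ge2$. The partitions are *$h$-admissible* if every set has diameter at most $h$ and $\max_kp_k\le\Theta\min_kp_k$. The second condition expresses a common graining level.

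### 3.2 TIMO

For a nonnegative matrix $\boldsymbol\pi$ with column sums $q$, let $r$ denote its row sums. TIMO minimizes
$$\sum_{k,l}\pi_{kl}|\mu_k-\nu_l|^2+\lambda_0\sum_{k,l}\pi_{kl}(\log\pi_{kl}-1)+\lambda_1\sum_kr_k\log\frac{r_k}{p_k}\tag{3}$$
over these matrices. Let $\pi^*$ be a minimizer. Its row sums $r^*$ are unique even when $\lambda_0=0$, and the growth rates are $g_k=r_k^*/p_k$. In the common *relative-entropy variant*, the middle term of (3) is replaced by $\lambda_0\mathrm{KL}(\boldsymbol\pi\|p\otimes q)$.

We measure the bias by
$$\mathcal E=\sum_kp_k\big|g_k-\mathbb E_{P_0}[g\mid A_k]\big|=\sum_k|r_k^*-Q(A_k)|.$$
Let $\mathcal E^*(h,\lambda_0)$ be its supremum over $h$-admissible partitions. For fixed partitions and $\lambda_0>0$, the matrix $\pi^*$ is the estimand of Zhu et al. (2025). Thus $\mathcal E$ is the error that remains when the number of sequenced cells tends to infinity.

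## 4 Theoretical Analysis

We use two assumptions. Smoothness is always meant up to the boundary.

**(A1)** The densities of $P_0,P_1$ are smooth and positive on $\Omega_0,\Omega_1$. The potential $\phi$ is smooth and $H$ is positive definite on $\Omega_0$.

**(A2)** For every bounded $\psi$ there is a function $a$ with $\|a\|_{C^{1,1/2}(\Omega_0)}\le C\|\psi\|_\infty$ such that
$$\frac12\int H^{-1}\nabla a\cdot\nabla F\,dQ=\int(\psi-a/\lambda_1)F\,dQ\quad\text{for all Lipschitz }F.\tag{4}$$

Both assumptions hold for all smooth positive densities on smooth uniformly convex domains. Indeed, (2) makes $\rho$ positive and Lipschitz. The Brenier potential between positive Hölder densities on such domains is $C^{2,\alpha}$ up to the boundary, and higher regularity follows by bootstrapping (Caffarelli, 1996; Urbas, 1997). Assumption (A2) then follows from the estimate $\|a\|_{W^{2,p}}\le C_p\|\psi\|_{L^p}$ for the conormal problem (Grisvard, 1985, Chapter 2), with $p=2D$.

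They also hold for the two populations on the cube in Theorem 2. There $\phi=|x|^2/2$, and even reflection turns (4) into a periodic equation with smooth coefficients.

Put
$$\mathcal R(h,\lambda_0)=\lambda_0+\min\{h,\ h^4\lambda_0^{-3/2}\},\qquad \mathcal R(h,0)=h.$$

**Theorem 1.** *Suppose (A1) and (A2) hold. There is a constant $C=C(P_0,P_1,\lambda_1,\Theta)$ such that, for all $h>0$ and $\lambda_0\ge0$,*
$$\mathcal E^*(h,\lambda_0)\le C\,\mathcal R(h,\lambda_0).$$
*Moreover, if $f(x,y)$ is smooth and vanishes for $x$ near $\partial\Omega_0$, then all $h$-admissible partitions satisfy*
$$\Big|\sum_{k,l}\pi^*_{kl}f(\mu_k,\nu_l)-\int f(x,\nabla\phi(x))\,dQ(x)\Big|\le C_f\,\mathcal R(h,\lambda_0).$$
*Both statements also hold for the relative-entropy variant.*

The next theorem shows that every term is needed, even when $g\equiv1$.

**Theorem 2.** *For every $D\ge1$ and $\lambda_1>0$ there are $c,h_0>0$ such that*
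$$\mathcal E^*(h,\lambda_0)\ge c\,\mathcal R(h,\lambda_0)\qquad(0<h\le h_0,\quad 0\le\lambda_0\le h_0)$$
*in each of the following cases:*

*(a) TIMO, with $P_0=P_1$ uniform on $[0,1]^D$;*

*(b) the relative-entropy variant, with $D\ge2$ and $P_0=P_1$ of density $1+\frac12\cos(\pi x^{(2)})$ on $[0,1]^D$.*

Minimizing $\mathcal R$ over $\lambda_0$ gives the following consequence.

**Corollary.** *Under (A1) and (A2), the choice $\lambda_0\asymp h^{8/5}$ gives bias $O(h^{8/5})$ for all $h$-admissible partitions. For the populations in Theorem 2, no $\lambda_0\in[0,h_0]$ gives a smaller worst-case order, and only $\lambda_0\asymp h^{8/5}$ attains this order.*

With $m\asymp h^{-D}$ metacells, a worst-case bias of $\varepsilon$ therefore takes $m\asymp\varepsilon^{-5D/8}$ after tuning. Without regularization it takes $m\asymp\varepsilon^{-D}$.

The mechanism can be described informally. The entropic kernel has width $\sigma=\sqrt{\lambda_0}$. At that scale, variation in metacell size looks like a density fluctuation of order $h^2/\sigma^2$. If the fluctuations at the two times are out of phase, they produce a net drift of order $\sigma(h^2/\sigma^2)^2$. The transport problem converts this drift into a growth gradient across the whole population.

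Earlier discretization results mostly concern balanced OT. Optimal *values* converge at up to second order (Bartels and Hertzog, 2017; Jacobs and Phillips, 2026), but strong convexity turns such bounds into at most first-order bounds for minimizers. Li and Nochetto (2021) obtain the rate $h^{1/2}$ for fully discrete plans in a stronger metric. Kokot and Luedtke (2025) study compression at fixed regularization. For unbalanced OT, Ponnoprat et al. (2026) and Andrade et al. (2026) bound sampling error.

The closest joint analysis of mesh size and regularization is Berman (2020). On a periodic grid with $\lambda_0\asymp h$, he obtains error $O(h\log(1/h))$ for Sinkhorn potentials. His extension to other point clouds requires, roughly, quadrature error $O(\lambda_0)$ at scale $\sqrt{\lambda_0}$. General centroids only give $O(h^2/\lambda_0)$, so for them that condition is guaranteed only when $\lambda_0\gtrsim h$. To our knowledge, Theorem 1 is the first bound better than first order that holds when both marginals are aggregated over unstructured partitions, and the interference term in Theorem 2 is new.

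The proof uses three known ideas. Gaussian approximations of entropic plans appear in Berman (2020) and Pal (2024). Block averaging of plans appears in Carlier et al. (2017). Testing against the solution of a dual elliptic equation is the Aubin–Nitsche method; González-Sanz, Mordant and Sheng (2026) use duality of this kind for empirical and entropic potentials. The method needs an integration by parts, which is unavailable when both marginals are atomic. Lemma 3 supplies a substitute.

## 5 Discussion

Metacell size and entropic regularization should be tuned together. The worst-case optimal kernel width is of order $h^{4/5}$, so asymptotically the plan should spread each metacell over many neighbours. Bootstrap intervals computed with fixed metacells do not account for the bias $\mathcal E$.

The results have several limitations. The constants depend on the dimension and on the populations, so the corollary gives a scaling rule and not a numerical value of $\lambda_0$. The lower bound uses specially chosen partitions, and a particular clustering algorithm may do better. We do not treat sampling error jointly with $h\to0$. Finally, $g$ is the growth rate defined by model (1); whether it equals biological growth is a separate question.

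## Supplementary Materials

### S1 Preliminaries

Write $\lambda=\lambda_1$, $\Omega=\Omega_0$, and
$$\sigma=\max(h,\sqrt{\lambda_0}),\qquad \eta=h^2/\sigma^2+\sqrt\sigma.$$
We may assume that $\sigma$ is small, since otherwise Theorem 1 is trivial. Then $\sigma\eta^2\asymp\mathcal R$. Implied constants never depend on $h$, $\lambda_0$ or the partitions. For nonnegative arrays, KL denotes the sum over entries of $\mathsf k(a,b)=a\log(a/b)-a+b$.

**Change of variables.** Set
$$x_k=\mu_k,\quad w_k=Q(A_k),\quad y_l=(\nabla\phi)^{-1}(\nu_l),\quad B_l'=(\nabla\phi)^{-1}(B_l).$$
Then $Q(B_l')=q_l$. Let $\mathbb E_k$ average over $x\sim Q(\cdot\mid A_k)$, and let $\mathbb E_l'$ average over $y\sim Q(\cdot\mid B_l')$. Taylor expansion of $g$ and $(\nabla\phi)^{-1}$ at the centroids gives
$$|\mathbb E_kx-x_k|+|\mathbb E'_ly-y_l|\lesssim h^2,\qquad w_k=p_kg(x_k)(1+O(h^2)).\tag{5}$$
Hence the quadrature error $\mathsf S_kF=F(x_k)-\mathbb E_kF$ satisfies
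$$|\mathsf S_kF|\lesssim h^2\sup_{\Omega\cap B(x_k,Ch)}(|\nabla F|+|\nabla^2F|).\tag{6}$$
The analogous bound holds for $\mathsf S_l'F=F(y_l)-\mathbb E_l'F$.

Define
$$c(x,y)=2\{\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)\}\asymp|x-y|^2.$$
By (2), $|x-\nabla\phi(y)|^2$ equals $c(x,y)-\lambda\log g(x)$ plus a function of $y$. On the feasible set, (3) therefore equals a constant plus
$$\sum\pi_{kl}c(x_k,y_l)+\lambda_0\mathrm{KL}(\boldsymbol\pi\|w\otimes q)+\lambda\mathrm{KL}(r\|w'),\tag{7}$$
where $w_k'=p_kg(x_k)(w_1/w_k)^{\lambda_0/\lambda}$. For the relative-entropy variant, replace $w_1$ by $p_k$. In both cases
$$|\log(w_k'/w_k)|\lesssim\sigma^2.\tag{8}$$
Sections S1–S3 use only (7) and (8), so they cover both versions.

**A Gaussian kernel.** Put
$$s=|x-y|/\sigma,\qquad E(x,y)=\sigma^{-D}e^{-s},\qquad \omega(x)=\sigma+e^{-\operatorname{dist}(x,\partial\Omega)/\sigma}.$$
Then $\int\omega\,dQ\lesssim\sigma$, $\sigma|\nabla\omega|\le\omega$ and $\omega(y)\le e^s\omega(x)$. The symbol $\Gamma$ denotes a bound of the form $C\sigma^{-D}e^{-s^2/C}$, which may change from line to line. In particular, $e^{Cs}\Gamma\lesssim E$. Let
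$$K(x,y)=\frac{\sqrt{\det H(y)}}{\rho(y)(\pi\sigma^2)^{D/2}}\,e^{-c(x,y)/\sigma^2}.$$
Every derivative of order $j\le4$ satisfies
$$|\partial^jK|\lesssim\sigma^{-j}(1+s)^jK.\tag{9}$$

Let $\widehat K(x,y)$ be either $K(x,y)$ or $K(y,x)$. Both $c(x,y)$ and $c(y,x)$ equal $(x-y)^\top H(x)(x-y)+O(|x-y|^3)$. Their $x$-gradients are $2H(x)(x-y)+O(|x-y|^2)$, and their $x$-Hessians are $2H(x)+O(|x-y|)$. Thus, with $\gamma_x$ the density of $N(0,\frac{\sigma^2}2H(x)^{-1})$,
$$\sigma^j\big|\rho(y)\nabla_x^j\widehat K(x,y)-(\nabla^j\gamma_x)(x-y)\big|\le\sigma\Gamma,\qquad j=0,1,2.\tag{10}$$
On $\mathbb R^D$, the gradient of a Gaussian integrates to zero, and its Hessian is orthogonal to affine functions. Bounding the Gaussian tails outside $\Omega$, we obtain
$$\Big|\int\widehat K\,dQ(y)-1\Big|+\sigma\Big|\int\nabla_x\widehat K\,dQ(y)\Big|+\sigma^2\Big|\int\ell(y)\nabla_x^2\widehat K\,dQ(y)\Big|\lesssim\omega(x)\tag{11}$$
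for every affine $\ell$ with $|\ell(x)|+\sigma|\nabla\ell|\le1$.

**Lemma 1.** *There is a symmetric Lipschitz kernel $M\gtrsim K$ with $\int M(x,y)\,dQ(y)=1$ and*
$$|M-K|+\sigma|\nabla_x(M-K)|\lesssim\omega(x)E(x,y).$$

*Proof.* Let
$$M_0(x,y)=\frac{K(x,y)+K(y,x)}{2(1+C_1\omega(x))(1+C_1\omega(y))},\qquad \delta(x)=1-\int M_0(x,y)\,dQ(y).$$
By (10), $M_0$ satisfies the asserted approximation bound. For large $C_1$, (11) gives $\delta\ge1-(1+C\omega)/(1+C_1\omega)\gtrsim\omega$. The approximation bound and (11) give $\delta+\sigma|\nabla\delta|\lesssim\omega$.

Since $\Omega$ is a convex body, a maximal $\sigma$-separated net yields a partition of unity $\{\chi_i\}$ on $\Omega$ with $|\nabla\chi_i|\lesssim1/\sigma$ and $\int\chi_i\,dQ\asymp\sigma^D$. Its supports lie in balls of radius $2\sigma$ with bounded overlap. Set
$$M(x,y)=M_0(x,y)+\sum_i\frac{(\chi_i\delta)(x)\,(\chi_i\delta)(y)}{\int\chi_i\delta\,dQ}.$$
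The added term integrates in $y$ to $\delta(x)$. On each ball, $\delta$ is comparable to a constant. Hence the added term and $\sigma$ times its $x$-gradient are $O(\omega(x)\sigma^{-D}\mathbf 1_{s\le4})$. ∎

**Comparison plans.** Define
$$\tilde\pi_{kl}=w_kq_lK(x_k,y_l),\qquad \bar\pi_{kl}=w_kq_l\,\mathbb E_k\mathbb E_l'M,\qquad e_{kl}=w_kq_lE(x_k,y_l).$$
Write $s_{kl}=|x_k-y_l|/\sigma$ and $\omega_k=\omega(x_k)$. The matrix $\bar\pi$ has marginals exactly $w$ and $q$. Since $E$ and $\omega$ vary by bounded factors over distances $O(\sigma)$, comparison with integrals gives
$$\sum(1+s_{kl})^2e_{kl}\lesssim1,\qquad \sum(1+s_{kl})^2\omega_ke_{kl}+\sum w_k\omega_k\lesssim\sigma.\tag{12}$$
By (6), (9) and Lemma 1,
$$|\bar\pi_{kl}-\tilde\pi_{kl}|\lesssim(h/\sigma)^2e^{Cs_{kl}}\tilde\pi_{kl}+\omega_ke_{kl}.\tag{13}$$

Choose a constant $s_0$ such that $s_{kl}\le s_0$ whenever $\operatorname{dist}(A_k,B_l')\le3\sigma$. Since $M\gtrsim K$, there is a constant $c_*\in(0,\frac12]$ with $\bar\pi_{kl}\ge c_*\tilde\pi_{kl}$ whenever $s_{kl}\le s_0$.

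For $\zeta\ge\sqrt\sigma$, call a nonnegative matrix $\pi'$ a *$\zeta$-competitor* if:

- its marginals are $w$ and $q$;
- $\mathrm{KL}(\pi'\|\tilde\pi)\le\zeta^2$;
- $\pi'_{kl}\ge c_*\tilde\pi_{kl}$ whenever $s_{kl}\le s_0$.

To check the entropy condition we use the implication
$$|\pi'_{kl}-\tilde\pi_{kl}|\le\alpha_{kl}\tilde\pi_{kl}+C\omega_ke_{kl}\ \text{ for all }k,l\quad\Longrightarrow\quad\mathrm{KL}(\pi'\|\tilde\pi)\lesssim\sum\alpha_{kl}^2\tilde\pi_{kl}+\sigma.\tag{14}$$
To prove it, suppose $|a-b|\le\alpha b+\beta$. If $\beta\le\alpha b$, then $\mathsf k(a,b)\le(a-b)^2/b\le4\alpha^2b$. Otherwise $\mathsf k(a,b)\le2\beta\{1+\log(1+2\beta/b)\}$. In (14) the logarithm is $O(1+s_{kl}^2)$, so (12) applies.

In particular, (13) and (14) show that $\bar\pi$ is a $C\eta$-competitor.

### S2 Three estimates

In this section $\lambda_0=\sigma^2\ge h^2$. Up to a constant, (7) equals
$$\mathcal F(\boldsymbol\pi)=\sigma^2\mathrm{KL}(\boldsymbol\pi\|\tilde\pi)+\lambda\mathrm{KL}(r\|w').$$
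The minimizer has positive entries. With $z_{kl}=\log(\pi^*_{kl}/\tilde\pi_{kl})$, the Lagrange conditions read
$$\sigma^2z_{kl}=u_k+v_l,\qquad u_k=\lambda\log(w_k'/r_k^*).\tag{15}$$
Let $\Psi(z)=\min(z^2,|z|)$.

**Lemma 2.** *If a $\zeta$-competitor exists, then*
$$\mathrm{KL}(\pi^*\|\tilde\pi)+\sigma^{-2}\mathrm{KL}(w\|r^*)+\sum e_{kl}\Psi(z_{kl})\lesssim\zeta^2.$$

*Proof.* For a competitor $\pi'$, (15) and (8) give
$$\mathcal F(\pi^*)+\sigma^2\mathrm{KL}(\pi'\|\pi^*)+\lambda\mathrm{KL}(w\|r^*)=\mathcal F(\pi')\lesssim\sigma^2\zeta^2.$$
This bounds the first two terms of the lemma, and also $\mathrm{KL}(\pi'\|\pi^*)$.

Put $L=2(1-\log c_*)$. Where $z\ge-L$, we have $\tilde\pi\Psi(z)\lesssim\mathsf k(\pi^*,\tilde\pi)$. Where $z<-L$ and $s_{kl}\le s_0$, we have
$$\mathsf k(\pi',\pi^*)\ge c_*\tilde\pi(|z|+\log c_*-1)\ge c_*\tilde\pi|z|/2.$$
Setting $z(x,y)=z_{kl}$ on $A_k\times B_l'$, we conclude that
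$$I:=\sigma^{-D}\iint_{|x-y|\le3\sigma}\Psi(z(x,y))\,dx\,dy\lesssim\zeta^2.$$

We reach distant pairs by chaining. Suppose $n-1\le s<n$, and let $o_i=x+\frac in(y-x)$. Put $X_0=x$ and $Y_n=y$. Draw the other $X_i,Y_i$, $0\le i\le n$, independently and uniformly from $B(o_i,\sigma)\cap\Omega$. By the additive form (15),
$$z(x,y)=\sum_{i=0}^nz(X_i,Y_i)-\sum_{i=0}^{n-1}z(X_{i+1},Y_i).$$
Hence $\Psi(z(x,y))$ is at most $(2n+1)^2$ times the sum of $\Psi$ over these $2n+1$ terms. Each pair on the right is within distance $3\sigma$. After integration against $\sigma^{-D}dx\,dy$ over $\{n-1\le s<n\}$, each pair has density at most $Cn^{2D}\sigma^{-D}$. Therefore
$$\sum e_{kl}\Psi(z_{kl})\lesssim\sum_{n\ge1}e^{-n}n^{2D+3}I\lesssim\zeta^2.\qquad∎$$

In the next two lemmas, $V$ is a vector field with $\|V\|_{C^{1/2}}\lesssim1$, and $\Delta$ is an array satisfying
$$\Delta_{kl}=V(x_k)\cdot(x_k-y_l)+O(|x_k-y_l|^{3/2}).\tag{16}$$
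Since $\Omega$ is bounded, $|\Delta_{kl}|\lesssim\sigma s_{kl}$.

**Lemma 3.** *Suppose $\|b\|_\infty\lesssim1$ and $\frac12\int H^{-1}V\cdot\nabla F\,dQ=\int bF\,dQ$ for all Lipschitz $F$. If a $\zeta$-competitor exists, then*
$$\sum(\pi^*_{kl}-\tilde\pi_{kl})\Delta_{kl}=-\lambda\sum_k(\mathbb E_kb)(r_k^*-w_k)+O\big(\sigma\zeta(\eta+\zeta)\big).$$

*Proof.* Define
$$j(x,y)=b(x)M(x,y)-\tfrac12(H^{-1}V)(x)\cdot\nabla_xM(x,y),\qquad j_{kl}=w_kq_l\,\mathbb E_k\mathbb E_l'j.$$
The hypothesis with $F=M(\cdot,y)$ gives $\int j\,dQ(x)=0$. Lemma 1 gives $\int j\,dQ(y)=b(x)$ almost everywhere. So $(j_{kl})$ has column sums exactly zero and row sums exactly $w_k\mathbb E_kb$.

By (8),
$$w_ku_k=\lambda\{w_k-r_k^*+\mathsf k(w_k,r_k^*)\}+O(\sigma^2w_k).$$
Using (15), Lemma 2 and $\sigma\le\zeta^2$, we obtain
$$\sigma^2\sum j_{kl}z_{kl}=\sum_kw_ku_k\mathbb E_kb=-\lambda\sum_k(\mathbb E_kb)(r_k^*-w_k)+O(\sigma\zeta^2).\tag{17}$$

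Next we claim that
$$|\sigma^2j_{kl}-\tilde\pi_{kl}\Delta_{kl}|\lesssim\sigma(\eta+\omega_k)e_{kl}.\tag{18}$$
In $\sigma^2j_{kl}$, drop $bM$, replace $M$ by $K$, freeze $H^{-1}V$ at $x_k$, and replace the average of $\nabla_xK$ by its value at $(x_k,y_l)$. By Lemma 1, (6) and (9), these four steps cost $Ce_{kl}$ times $\sigma^2$, $\sigma\omega_k$, $\sigma^{3/2}$ and $h^2/\sigma$, respectively. What remains is
$$\tilde\pi_{kl}(H^{-1}V)(x_k)\cdot(\nabla\phi(x_k)-\nabla\phi(y_l))=\tilde\pi_{kl}\Delta_{kl}+O(\sigma^{3/2}e_{kl}).$$
This proves (18).

The factor $\eta+\omega_k$ is bounded, and $\sum(\eta+\omega_k)^2e_{kl}\lesssim\eta^2$ by (12). Use Cauchy–Schwarz where $|z|\le1$, and $|z|=\Psi(z)$ elsewhere. Lemma 2 then gives
$$\sum|\sigma^2j_{kl}-\tilde\pi_{kl}\Delta_{kl}|\,|z_{kl}|\lesssim\sigma(\eta\zeta+\zeta^2).\tag{19}$$

Finally, $\pi^*-\tilde\pi=\tilde\pi z+\tilde\pi(e^z-1-z)$ entrywise. Where $z\ge s+1$,
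$$s\tilde\pi(e^z-1-z)\le(z-1)\pi^*\le\mathsf k(\pi^*,\tilde\pi).$$
Elsewhere the left side is at most $se^{s+1}\tilde\pi\Psi(z)\lesssim e_{kl}\Psi(z)$. Thus $\sum\tilde\pi|\Delta|(e^z-1-z)\lesssim\sigma\zeta^2$. Combine this with (17) and (19). ∎

**Lemma 4.** *Under (16), $\big|\sum(\tilde\pi_{kl}-\bar\pi_{kl})\Delta_{kl}\big|\lesssim\sigma\eta^2$.*

*Proof.* Replacing $M$ by $K$ in $\bar\pi$ costs $O(\sigma^2)$ by (12). We then write
$$K(x_k,y_l)-\mathbb E_k\mathbb E_l'K=(\mathsf S_kK)(y_l)+(\mathsf S_l'K)(x_k)-\mathsf S_k\mathsf S_l'K.$$
By (6) and (9), the last term is at most $(h/\sigma)^4\Gamma$ in absolute value. It contributes $O(h^4/\sigma^3)$.

For the first term, put $N_k(y)=(\mathsf S_kK)(y)$ and $\ell_k(y)=V(x_k)\cdot(x_k-y)$. We have
$$|\nabla^iN_k(y)|\le(h/\sigma)^2\sigma^{-i}\Gamma(x_k,y),\qquad i\le2.$$
Replacing $\Delta_{kl}$ by $\ell_k(y_l)$ costs $O((h/\sigma)^2\sigma^{3/2})$. By (6), replacing $\sum_lq_lN_k(y_l)\ell_k(y_l)$ by $\int N_k\ell_k\,dQ$ costs $O(h^4/\sigma^3)$. We are left with
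$$\sum_kw_k\mathsf S_km_k,\qquad m_k(x)=\int K(x,y)\ell_k(y)\,dQ(y).$$
Within distance $O(h)$ of $x_k$, (9) and (11) give $|\nabla m_k|\lesssim1$ and $|\nabla^2m_k|\lesssim\omega_k/\sigma$. By (6) and (12), the remaining sum is $O(h^2)$.

The second term is treated in the same way, with $x$ and $y$ exchanged and $V$ frozen at $y_l$. This uses (11) for the transposed kernel. Each error above is $O(\sigma\eta^2)$. ∎

### S3 Proof of Theorem 1

**Growth rates when $\lambda_0\ge h^2$.** Let $\|\psi\|_\infty\lesssim1$, and let $a$ be given by (A2). Apply Lemma 3 with
$$V=\nabla a,\qquad b=\psi-a/\lambda,\qquad \Delta_{kl}=a(x_k)-a(y_l).$$
The marginals of $\pi^*$ and $\bar\pi$ give
$$\sum(\pi^*-\bar\pi)\Delta=\sum_ka(x_k)(r_k^*-w_k).$$
Here $a(x_k)$ may be replaced by $\mathbb E_ka$ at cost $O(h\sigma\zeta)$, by Lemma 2 and Pinsker's inequality. The terms containing $\mathbb E_ka$ then cancel. Hence, whenever a $\zeta$-competitor exists,
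$$\lambda\sum_k(\mathbb E_k\psi)(r_k^*-w_k)=\sum(\tilde\pi_{kl}-\bar\pi_{kl})\big(a(x_k)-a(y_l)\big)+O\big(\sigma\zeta(\eta+\zeta)\big).\tag{20}$$
Take $\zeta=C\eta$ and $\psi=\operatorname{sign}(r_k^*-w_k)$ on $A_k$. Lemma 4 gives $\mathcal E\lesssim\sigma\eta^2$.

**Transitions when $\lambda_0\ge h^2$.** Put
$$\Phi(x,y)=f(x,\nabla\phi(y)),\qquad V(x)=\nabla_y\Phi(x,x),\qquad \Delta_{kl}=\Phi(x_k,x_k)-\Phi(x_k,y_l).$$
Since $V$ vanishes near the boundary, Lemma 3 applies with $b=-\operatorname{div}(\rho H^{-1}V)/(2\rho)$. Together with Lemma 4 and the bound on $\mathcal E$, it gives $\sum(\pi^*-\bar\pi)\Delta=O(\sigma\eta^2)$.

For $(x,y)\in A_k\times B_l'$,
$$\Delta_{kl}=V(x_k)\cdot(x_k-x)+V(x)\cdot(x-y)+V(y_l)\cdot(y-y_l)+O(\sigma^2(1+s)^2).$$
Integrate against $M\,dQ\,dQ$. The first and third terms give $O(h^2)$ by (5). The second gives $O(\sigma^2)$ because $M$ is symmetric. Thus $\sum\pi^*\Delta=O(\sigma\eta^2)$. The claim follows because
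$$\sum_kr_k^*\Phi(x_k,x_k)=\int\Phi(x,x)\,dQ+O(\mathcal E+h^2).$$

**The case $\lambda_0<h^2$.** Now $\sigma=h$. Since $\bar\pi_{kl}\lesssim e_{kl}\le h^{-D}w_kq_l$, the value of (7) at $\bar\pi$ is at most $\lambda_0D\log(1/h)+Ch^2$. Write $c_{kl}=c(x_k,y_l)$. The Gibbs variational inequality gives
$$\tfrac12\sum\pi^*_{kl}c_{kl}+\lambda_0\mathrm{KL}(\pi^*\|w\otimes q)\ge-\lambda_0\log\sum w_kq_le^{-c_{kl}/(2h^2)}\ge\lambda_0D\log(1/h)-C\lambda_0.$$
Subtracting and using (8), we find
$$\sum\pi^*_{kl}c_{kl}+\mathrm{KL}(r^*\|w)\lesssim h^2.$$
Hence $\mathcal E\lesssim h$ and $\sum\pi^*_{kl}|x_k-y_l|\lesssim h$, which proves both assertions. ∎

### S4 Proof of Theorem 2

For product populations and product partitions, the product of the coordinatewise optimal plans satisfies the optimality conditions. So $r^*$ is a product, and $\mathcal E$ is at least the error in any one coordinate. It therefore suffices to construct one-dimensional partitions of mesh at most $h/\sqrt D$, and to use fine equal-mass intervals in the other coordinates.

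In Steps 1–3, $P_0=P_1=Q$ is uniform on $[0,1]$. Thus $w=p$ and $g\equiv1$. At every positive entry, the minimizer of (3) satisfies
$$(x_k-y_l)^2+\lambda_0\log\pi^*_{kl}+\lambda\log g_k=\beta_l\tag{21}$$
for some multipliers $\beta_l$.

**Step 1: the term $\lambda_0$.** Let $\lambda_0>0$. Solving (21) for $\pi^*_{kl}$ and summing over $l$ gives
$$(\lambda_0+\lambda)\log g_k=-F(x_k)-\lambda_0\log p_k,\qquad F(x)=-\lambda_0\log\sum_le^{(\beta_l-(x-y_l)^2)/\lambda_0}.\tag{22}$$
Here $|F'|\le2$ on $[0,1]$. Take source intervals of alternating lengths $t$ and $2t$, with $t\ll\min(h,\lambda_0)$. In each adjacent pair, the values of $\log g_k$ differ by $(\lambda_0\log2+O(t))/(\lambda_0+\lambda)$. Hence $\mathcal E\gtrsim\lambda_0$.

**Step 2: the term $h$.** Let $t=1/n$. Cut the source at the points $kt$ and the target at the points $(k+\frac14)t$, for $1\le k<n$. We show that $\mathcal E\gtrsim t$ if $\lambda_0\le c_0t^2$, where $c_0$ is a small constant.

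We may assume $\mathcal E\le t/8$. Then $R_i=\sum_{k\le i}r_k^*$ is within $t/16$ of $it$. Therefore the monotone coupling of $r^*$ and $q$ puts mass at least $3t/16$ on both $(k,k)$ and $(k+1,k)$, for $2\le k<n$.

If $\lambda_0=0$, then $\pi^*$ is this coupling. If $\lambda_0>0$, then (21) gives, for $k<k'$ and $l<l'$,
$$\pi^*_{kl'}\pi^*_{k'l}=\pi^*_{kl}\pi^*_{k'l'}e^{-2(x_{k'}-x_k)(y_{l'}-y_l)/\lambda_0}\le4t^2e^{-(k'-k)(l'-l)/c_0}.$$
For small $c_0$ and all $i,j$, it follows that
$$\Big(\sum_{k\le i,\,l>j}\pi^*_{kl}\Big)\Big(\sum_{k>i,\,l\le j}\pi^*_{kl}\Big)\le4t^2\sum_{a,b\ge1}ab\,e^{-ab/c_0}\le(t/32)^2.$$
One of the two factors is at most $t/32$. So $\sum_{k\le i,l\le j}\pi^*_{kl}$ lies at most $t/32$ below its value $\min(R_i,\sum_{l\le j}q_l)$ under the monotone coupling. Each entry therefore differs from that coupling by at most $t/16$.

In both cases, $\pi^*_{kk}$ and $\pi^*_{k+1,k}$ lie in $[t/8,2t]$. Subtracting their equations (21) gives
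$$\lambda\log(g_k/g_{k+1})=(3t/4)^2-(t/4)^2+O(\lambda_0)\ge t^2/4\qquad(2\le k<n).$$
Thus $\log g_k-\log g_{k+\lfloor n/2\rfloor}\gtrsim t$ for $2\le k\le n/2$, and $\mathcal E\gtrsim t$.

**Step 3: the interference term.** Let $\sigma^2=\lambda_0$. Choose a period $T$ such that $1/T$ is an integer and $\Lambda=\sigma/T\in[\Lambda_0,2\Lambda_0]$. Here $\Lambda_0$ is a large constant. Until we fix it, implied constants do not depend on it. Let $t=T/(8N)$ for an integer $N$, and put
$$\tau=(t/T)^2,\qquad \kappa=e^{-\pi^2\Lambda^2}.$$
Assume $\tau\le\Lambda^{-2}$ and $\sigma\le\Lambda^{-2}$.

Partition the first half of each period into intervals of length $t$, and the second half into intervals of length $2t$. This is the source partition, extended periodically to $\mathbb R$. The target partition is its translate by $T/4$. Both have a cut at every multiple of $T$, so both restrict to $[0,1]$. Sections S1–S3 apply with mesh $2t$, and
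$$\eta=4\tau/\Lambda^2+\sqrt\sigma,\qquad K(x,y)=\gamma(x-y),\qquad\gamma(u)=(\pi\sigma^2)^{-1/2}e^{-u^2/\sigma^2}.$$

*The drift.* Define
$$\hat p_j=T^{-1}\sum_{x_k\in[0,T)}p_ke^{-2\pi ijx_k/T}.$$
By (6), $|\hat p_j|\lesssim j^2\tau$ for $j\ne0$. Direct summation, with $\vartheta=\pi t/T$, gives
$$|\hat p_1|=\frac1\pi\Big|\frac\vartheta{\sin\vartheta}-\frac{2\vartheta}{\sin2\vartheta}\Big|\asymp\tau.$$
The corresponding target coefficients are $(-i)^j\hat p_j$. Summing over the whole line,
$$\sum_lq_l\gamma(x-y_l)=1+\sum_{j\ne0}\kappa^{j^2}(-i)^j\hat p_je^{2\pi ijx/T}=1+O(\kappa\tau).\tag{23}$$
The same bound holds with source and target exchanged.

The function $m(x)=\sum_lq_l(x-y_l)\gamma(x-y_l)$ is $-\sigma^2/2$ times the derivative of (23). Its average over the source is therefore
$$J:=T^{-1}\sum_{x_k\in[0,T)}p_km(x_k)=-2\pi\sigma\Lambda\sum_{j\ge1}j\kappa^{j^2}|\hat p_j|^2\sin\frac{\pi j}2.$$
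For large $\Lambda_0$ the first term dominates, so
$$|J|\asymp\sigma\Lambda\kappa\tau^2.\tag{24}$$

*A better competitor.* To detect $J$ through (20), we need a competitor closer to $\tilde\pi$ than $\bar\pi$ is. On the whole line, start with
$$\pi^0_{kl}=p_kq_l\gamma(x_k-y_l)\mathbf 1_{|x_k-y_l|\le1/2}.$$
By (23), its row and column sums are $p_k(1+\delta_k)$ and $q_l(1+\delta_l')$, with $|\delta_k|,|\delta_l'|\lesssim\kappa\tau+\sigma^3$. By periodicity, $\delta$ and $\delta'$ have the same weighted mean $\bar\delta$ over a period.

Put $n(x)=\lfloor x/T\rfloor$. The net rightward flow of $\pi^0$ across any multiple of $T$ is
$$U=\sum_{x_k\in[0,T)}\sum_l\pi^0_{kl}\{n(y_l)-n(x_k)\}.$$
Write $Tn(x)=x-(x\bmod T)$. Over one period, both centroid measures integrate $x\bmod T$ to exactly $T^2/2$. Hence $U=-J+O(T\kappa\tau+\sigma^3)$. By (24) and $\tau\le\Lambda^{-2}$,
$$|U|/T\lesssim\kappa\tau+\Lambda\sigma^2.$$
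Now define
$$\pi^1_{kl}=\pi^0_{kl}+\frac{p_kq_l}T\Big[\Big(\bar\delta-\delta_k-\delta_l'+\frac UT\Big)\mathbf 1_{n(y_l)=n(x_k)}-\frac UT\mathbf 1_{n(y_l)=n(x_k)+1}\Big].$$
This matrix has marginals exactly $p$ and $q$, and zero net flow across every multiple of $T$. The correction is supported where $|x_k-y_l|\le2T$, and $\gamma\gtrsim1/\sigma$ there. So $|\pi^1-\pi^0|\le\alpha\pi^0$ with $\alpha\lesssim\Lambda\kappa\tau+\sigma$. In particular, $\alpha\le\frac12$ for large $\Lambda_0$.

Restrict $\pi^1$ to $[0,1]^2$. At the left endpoint, row $k$ loses mass $d_k\lesssim p_ke^{-x_k^2/\sigma^2}$, and column $l$ loses mass $d_l'\lesssim q_le^{-y_l^2/\sigma^2}$. Since the net flow is zero, $\sum d_k=\sum d_l'$, and this sum is of order $\sigma$. Add the matrix
$$d_kd_l'\Big/\sum_id_i=O(\omega_ke_{kl}),$$
and do the same at the right endpoint. The result has the exact marginals. The initial truncation also changed entries by only $O(\omega_ke_{kl})$. By (14), we have a $\zeta$-competitor with
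$$\zeta\lesssim\Lambda\kappa\tau+\sqrt\sigma.$$
Since $\Lambda^2\kappa\lesssim1$, it follows that
$$\zeta(\eta+\zeta)\lesssim\kappa\tau^2+\tau\sqrt\sigma+\sigma\lesssim\kappa\tau^2+\sigma/\kappa.\tag{25}$$

*The resulting growth.* Apply (20) with $a(x)=\cos\pi x$ and $\psi=(\lambda^{-1}+\pi^2/2)a$. By (6) and the exact marginals, the $\bar\pi$ term is $O(t^2)$.

In the $\tilde\pi$ term, expand $a$ to first order, extend the sum over $l$ to the whole line, and freeze $a'$ on each period. The extension costs $O(\sigma^2)$ by the Gaussian tail bound, and the freezing costs $O(T\sigma)$ because $|m|\lesssim\sigma$. Thus
$$\sum\tilde\pi_{kl}(a(x_k)-a(y_l))=J\int_0^1a'+O(\sigma^2)=-2J+O(\sigma^2).$$
Combining (20), (24) and (25),
$$\mathcal E\ge(c\Lambda-C)\sigma\kappa\tau^2-C\sigma^2/\kappa.$$
Now fix $\Lambda_0$ with $c\Lambda_0\ge2C$. For small $\sigma$ and every $t=T/(8N)\le c_1\sigma$, we obtain
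$$\mathcal E\ge c't^4\lambda_0^{-3/2}-C'\lambda_0.\tag{26}$$

**Step 4: proof of (a).** Step 1 gives $\mathcal E^*\gtrsim\lambda_0$. If $\lambda_0/h^2$ is below a small constant, Step 2 with $t\asymp h$ gives $\mathcal E^*\gtrsim h$. Otherwise we can take $t\asymp h$ in (26), and absorb $C'\lambda_0$ using Step 1. This proves (a).

**Step 5: proof of (b).** Steps 2 and 3 apply to the relative-entropy variant in the first coordinate. In Step 2 the source masses are equal, so the two objectives differ by a constant. Step 3 depends on the objective only through (20). It remains to obtain the term $\lambda_0=\sigma^2$ from the second coordinate, where $\rho(x)=1+\frac12\cos\pi x$.

Use equal-mass intervals at both times, and let their mesh tend to zero with $\sigma$ fixed and small. Below, $o(1)$ refers to this limit. The two objectives again differ by a constant. By (22), $g_k=G(x_k)$ for a function $G\propto e^{-F/(\lambda_0+\lambda)}$. Since $\sum p_kg_k=1$, the $C^2$ norm of $G$ is bounded in terms of $\sigma$ and $\lambda$. Differentiating $F$ gives
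$$\sum_l\pi^*_{kl}(y_l-x_k)=\tfrac12(\lambda_0+\lambda)p_kG'(x_k).$$

Choose $a\in C_c^\infty(0,1)$ with $\int a''\rho\ne0$, and put
$$Z_{kl}=a(y_l)-a(x_k)-a'(x_k)(y_l-x_k).$$
The marginal constraints and an integration by parts give
$$\sum\pi^*Z=-\int a(G-1)\rho+\tfrac12(\lambda_0+\lambda)\int(\rho a')'(G-1)+o(1)=O(\mathcal E)+o(1).\tag{27}$$

For a fine mesh, Lemma 2 gives $\mathrm{KL}(\pi^*\|\tilde\pi)\lesssim\sigma$. Apply Young's inequality
$$\xi|\pi^*-\tilde\pi|\le\mathsf k(\pi^*,\tilde\pi)+\tilde\pi(e^\xi-1-\xi)$$
entrywise with $\xi=\sqrt\sigma\,s_{kl}^2$. It yields $\sum s_{kl}^2|\pi^*_{kl}-\tilde\pi_{kl}|\lesssim\sqrt\sigma$. Since $|Z_{kl}|\lesssim\sigma^2s_{kl}^2$ and $\rho(y)K(x,y)=\gamma(x-y)$,
$$\sum\pi^*Z=\frac{\sigma^2}4\int a''\rho+O(\sigma^{5/2})+o(1).$$
Comparison with (27) gives $\mathcal E\gtrsim\lambda_0$ for a sufficiently fine mesh. The argument of Step 4 now proves (b). ∎
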